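# The price of staying inside: sharp bounds for milling versus lawn mowing

Claude

*Autonomous unpublished manuscript*

## Abstract

A lawn mower tour must cover a planar region with a cutter. A milling tour must do the same without letting the cutter leave the region. We determine how much longer this restriction can make a shortest tour, for regions that can be milled at all.

For a circular cutter, the worst-case ratio is exactly $2\pi/\sqrt3\approx3.628$. For an axis-aligned square cutter it is $4$ in the $L_1$ metric and $4\sqrt2$ in the Euclidean metric. For regions without holes, the three values are $2$, $2$ and $2\sqrt2$. More generally, for any centrally symmetric convex cutter, with each move charged the area it sweeps, the ratio is at most four times the packing density of the cutter. This is sharp for strictly convex cutters and for squares. The main tool is an area–perimeter inequality for polygons whose diagonals are at least as long as their edges.

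## 1. Introduction

Suppose that a lawn is fenced in, and so are its trees and flowerbeds. How much mowing could be saved by taking the fences down? In the terminology of Arkin, Fekete and Mitchell [1], the fenced task is the *milling problem* and the unfenced task is the *lawn mowing problem*. The two are usually introduced together and then analyzed separately. We compare them on the same region, and ask:

- How large can the ratio of the two optimal tour lengths be?
- How long can an optimal milling tour be for a pocket of given area? In other words, how much re-milling can the shape of a pocket force?

For a unit square cutter and a polyomino of $N$ pixels, doubling a spanning tree gives a milling tour of length $2N-2$, so the ratio is at most 2. We show that 2 is the right answer for all millable regions without holes, provided that moves are charged the area they sweep. With holes, the answer depends on how densely the cutter packs the plane.

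### 1.1. Related work

Arkin et al. [1] proved both problems NP-hard and studied their approximation. Their milling tours combine the contour of the set of feasible cutter positions with parallel strips. For simple rectilinear polygons they obtained the factor $11/5$. Later work considers turn costs [2], discrete scans [5], and exact methods for lawn mowing [4]. We know of no earlier sharp comparison of the two optima beyond polyominoes.

Our area estimates have classical relatives. Hotelling [11] and Johnstone and Siegmund [12] bounded the volume of tubes around curves. For a circular cutter, inequality (5) below is essentially the estimate of Sz.-Nagy [15] for inner parallel sets. Gyenes [10] showed that a union of congruent disks, or of axis-parallel unit squares, has a perimeter-to-area ratio no larger than that of a single copy. Inequality (4) is a count of the same kind. These estimates do not involve the packing density.

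The density enters through a relative of Oler's inequality [14], which concerns points at mutual distance at least 1. Folkman and Graham [6] and Graham, Witsenhausen and Zassenhaus [8] proved such inequalities by reduction to triangles and quadrilaterals, and our base cases resemble theirs. In our setting, however, edges may be arbitrarily short, and the area must also pay for connecting the holes.

### 1.2. Main results

Let $K$ be a centrally symmetric convex cutter with lattice packing density $\delta$, and let $R$ be a millable region. Measure length by swept area, and write $|\cdot|$ for area. We prove the following.

- $R$ has a milling tour of length at most $\min\{4\delta|R|,\ 4(|R|-|K|)\}$. If $R$ has $h$ holes, it also has one of length at most $2|R|+2(h-1)|K|$.
- The optimal milling length is at most $4\delta$ times the optimal mowing length. This is best possible if $K$ is strictly convex or a square.
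- Without holes the factor is 2, which is best possible for every $K$. For simple rectilinear polygons and a unit square, an explicit axis-parallel tour achieves it. This improves the factor $11/5$ of [1], even against the mowing optimum.

For the three models of [1], with Euclidean length, the supremum of the ratio is as follows.

| Cutter and motion | Without holes | With holes |
|---|---|---|
| Circle | $2$ | $2\pi/\sqrt3$ |
| Square, rectilinear motion (rectilinear polygons) | $2$ | $4$ |
| Square, unrestricted translation | $2\sqrt2$ | $4\sqrt2$ |

## 2. Preliminaries

The *cutter* $K$ is a planar convex body, symmetric about the origin. The unit circle has radius 1, and the unit square is axis-aligned with side 1.

A *tour* $T$ is a closed rectifiable curve. It is a *lawn mower tour* of $R$ if $R\subseteq T+K$, and a *milling tour* if $R=T+K$. We call $R$ *millable* if $R=C+K$ for a nonempty compact connected set $C$. This is necessary for a milling tour to exist, and Theorem 2 shows that it is sufficient. A *hole* of a set is a bounded component of its complement.

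We use two norms. Distances are measured in the norm $\|\cdot\|$ with unit ball $K$. Tours are measured in the *sweep norm*
$$\ell(v)=2\max_{k\in K}|\det(v,k)|,$$
which is the area newly covered by a straight move along $v$. For the unit circle, $\ell$ is twice the Euclidean length. For the unit square, it is the $L_1$ length. We write $\mathrm{Mill}(R)$ and $\mathrm{Mow}(R)$ for the optimal $\ell$-lengths.

For $v,k\in K$, the parallelogram with vertices $\pm v,\pm k$ lies in $K$. Hence
$$\ell(v)\le |K|\,\|v\|\quad\text{for all }v. \tag{1}$$
If $v$ is tangent to $\partial K$ at $k$, then $\ell(v)=2|\det(v,k)|$. So the $\ell$-length of an arc of $\partial K$ is four times the area of its sector. In particular, $\ell(\partial K)=4|K|$.

Let $\alpha$ be the least area of a triangle whose three sides have norm 1. By a theorem of Minkowski (see [9]), the densest lattice packing of $K$ has density
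$$\delta=\frac{|K|}{8\alpha}. \tag{2}$$
No packing by translates is denser [7]. The value $\delta$ depends continuously on $K$. It equals $\pi/\sqrt{12}$ for the circle and 1 for the square. Six triangles of area $\alpha$ form a hexagon inscribed in $K$, so $\delta\ge3/4$.

**Lemma 1.** *Every tour satisfies $|T+K|\le\ell(T)+|K|$. If $T$ lies in no translate of $K$, then $|T+K|\le\ell(T)$.*

**Proof.** Suppose first that $T$ is polygonal. A point that is covered at some time, but not at all times, is newly covered during the move along some edge. Such points have total area at most $\ell(T)$. The points $y$ covered at all times are those with $T\subseteq y+K$, and they have area at most $|K|$. For general $T$, apply this to a fine inscribed polygon and the cutter $(1+\varepsilon)K$, and let $\varepsilon\to0$. □

## 3. Lower bound constructions

**Theorem 1.** *For every cutter, there are millable regions without holes for which $\mathrm{Mill}/\mathrm{Mow}$ is arbitrarily close to 2 or larger. If the cutter is strictly convex or a square, the same holds with $4\delta$ in place of 2 when holes are allowed.*

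**Proof.** Each region below lies within constant distance of a parallelogram $\Pi$ of diameter $O(n)$. A zig-zag tour in any fixed direction therefore mows it with $\ell$-length $|\Pi|+O(n)$. Put $\eta=1/n$, with $n$ large.

*(a) A comb.* Let $w$ be the height of $K$. Let $C$ consist of the teeth $[0,n]\times\{j(w+\eta)\}$, $0\le j\le n$, and the vertical segment joining their left ends. Every horizontal section of $R=C+K$ is an interval, so $R$ has no holes.

Beyond a constant distance from the left end, a milling tour is confined to the lines of the teeth. It must travel out and back along each tooth, so $\mathrm{Mill}(R)\ge2wn^2-O(n)$. On the other hand, $\mathrm{Mow}(R)\le wn^2+O(n)$.

*(b) A perforated square.* Let $K$ be strictly convex. Let $E\subseteq K$ be a Euclidean disk centered at the origin, and put $Z=K+\eta E$. Scale a densest packing lattice of $K$ by $1+2\eta$, and keep the points $p$ for which $p+Z$ lies in the interior of $\Pi=[0,n]^2$. There are $\delta n^2/|K|-O(n)$ of them, and the sets $p+Z$ are disjoint. Remove their interiors from $\Pi$ to obtain $C$, and let $R=C+K$.

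The interior of each disk $p+\eta E$ misses $R$. Let $y$ be a boundary point of this disk, and let $k$ be the point of $\partial K$ with the same outer normal. Then $y+k\in\partial(p+Z)$, so $y\in R$. A placement of the cutter in $R$ that covers $y$ is supported at $y$ by the tangent of the disk. By strict convexity, its center is $y+k$.

Thus a milling tour contains all the curves $\partial(p+Z)$, each of length at least $4|K|$. We get $\mathrm{Mill}(R)\ge4\delta n^2-O(n)$, while $\mathrm{Mow}(R)\le n^2+O(n)$.

*(c) A comb of staircases.* Let $K$ be the unit square. Let $\Gamma_0$ be the infinite staircase through the points $(i,i)$ and $(i+1,i)$, $i\in\mathbb Z$. Put $v=(\eta,-1-\eta)$ and $\Gamma_j=\Gamma_0+jv$. The open region between $\Gamma_j$ and $\Gamma_{j+1}$ is the union over $i$ of the open squares
$$U_{ij}=(i,i)+jv+(0,1+\eta)\times(-1-\eta,0).$$
Let $C$ consist of the parts of $\Gamma_0,\dots,\Gamma_n$ with abscissa in $[0,n]$, joined by a vertical segment at abscissa 0. Let $R=C+K$.

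If $U_{ij}$ lies in the right half-plane, it misses $C$. Its central open square of side $\eta$ then misses $R$, so every milling tour misses $U_{ij}$. Hence, between $\Gamma_0$ and $\Gamma_n$ and at abscissa at least 2, the tour is confined to the staircases.

For $0<j<n$, choose a corner $c=(i,i)+jv$ with abscissa in $[n-1,n]$. The point $c+(\frac12,-\frac12)\in R$ can be covered only from $c+[0,1]\times[-1,0]$, which lies in $U_{ij}\cup\Gamma_j$. So the tour follows $\Gamma_j$ from abscissa 2 to abscissa $n-1$ and back, at cost $4n-O(1)$. We get $\mathrm{Mill}(R)\ge4n^2-O(n)$, while $\mathrm{Mow}(R)\le n^2+O(n)$. □

## 4. Milling by contours and strips

**Theorem 2.** *Every millable region satisfies $\mathrm{Mill}(R)\le4(|R|-|K|)$. If $R$ has $h<\infty$ holes, then also $\mathrm{Mill}(R)\le2|R|+2(h-1)|K|$.*

We first remove degeneracies. A *generic instance* consists of:

- a smooth, strictly convex cutter $K$;
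- an obstacle set $X$, which is either finite or the boundary of a connected polygon $Q$;
- a bounded component $B$ of the free space $\{x:(x+\operatorname{int}K)\cap X=\emptyset\}$, lying in $Q$ in the second case.

We require that no placement $x+K$ with $x\in B$ touches $X$ in three points, or in two antipodal points.

**Lemma 2.** *Let $R=C+K$ be millable. There are generic instances $(K_k,X_k,B_k)$ with $C\subseteq B_k$ such that $K_k\to K$ and $B_k+K_k\to R$ in the Hausdorff metric. The sets $X_k$ can be chosen finite. If $R$ has $h$ holes, they can instead be chosen as boundaries of polygons $Q_k$ with at most $h$ holes and $|Q_k|\to|R|$. In both cases, $\limsup|B_k+K_k|\le|R|$ and*
$$\mathrm{Mill}(R)\le\liminf\mathrm{Mill}(B_k+K_k),$$
*where the right-hand side refers to the cutters $K_k$.*

**Proof.** For small $\varepsilon>0$, choose a smooth, strictly convex cutter $K'$ with $(1-\varepsilon)K\subseteq K'\subseteq K$.

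In the finite case, choose $X$ disjoint from $R$ so that every point of $(R+3K)\setminus R$ is within distance $\varepsilon$ of $X$. A point $x\in R+K$ that is free for $K'$ then satisfies $x+(1-3\varepsilon)K\subseteq R$. By connectedness, the free component $B$ containing $C$ lies in $R$, and $B+K'\subseteq R+3\varepsilon K$.

In the polygonal case, approximate each of the $h+1$ components of the complement of $R$ from within by a connected polygonal set. This gives a polygon $Q$ with at most $h$ holes such that $R\subseteq\operatorname{int}Q$ and $Q\subseteq R+\varepsilon K$. Then $B+K'\subseteq Q$.

In both cases, a slight perturbation of $X$ makes the instance generic, and $B+K'\supseteq C+(1-\varepsilon)K$. Now let $\varepsilon\to0$. Milling tours of bounded length have a uniformly convergent subsequence, and the limit $T$ satisfies $T+K=R$. Length is lower semicontinuous, which proves the last claim. □

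Fix a generic instance, and let $b$ be the number of holes of $B$. The *contour* $\partial B$ consists of $b+1$ disjoint simple closed curves. They are made up of concave arcs of translates of $\partial K$ and, in the polygonal case, straight segments. Let $L=\ell(\partial B)$, and let $A$ be the part of $L$ contributed by arcs.

If $x\in\partial B$ and $x+K$ touches $X$ at $p$, we call the segment $xp$ a *spoke*. It meets $B$ only at $x$. Each point of the contour has one spoke, except for finitely many *corners* $x$, which have two spokes $xp$ and $xq$. At a corner we have the *corner triangle* $pxq$ with *base* $pq$. We also have the *corner sector*, which is the smaller sector of $x+K$ between $p$ and $q$. Let $N$ be the union of $B$ and all spokes, with the points of $X$ removed.

**Lemma 3.** *Distinct spokes meet only at common endpoints. The interiors of the corner triangles are disjoint from each other and from $N$.*

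**Proof.** If spokes $xp$ and $x'p'$ share a point $y$, then
$$2\le\|x-p'\|+\|x'-p\|\le\|x-y\|+\|y-p'\|+\|x'-y\|+\|y-p\|=2.$$
By strict convexity, either the spokes coincide or $y$ is a common endpoint.

Every point of a corner triangle $pxq$ other than $x$ is at distance less than 1 from $p$ or $q$, so it is not in $B$. Every point other than $p,q$ lies in $x+\operatorname{int}K$, so it is not in $X$. Thus a spoke other than $xp,xq$ cannot end in the triangle, except at $p$ or $q$. It cannot cross $xp$ or $xq$ either, so it meets the triangle at most in $p$ or $q$. The intersection of two corner triangles could therefore be bounded only by their two bases, and so has no interior. □

For $\|v\|\le2$, let $S(v)$ be the area of the smaller sector of $K$ spanned by a chord with vector $v$. Thus $S(v)\le|K|/2$, with equality when $\|v\|=2$.

Traverse the contour with $B$ on the left. The spoke vector $p-x$ turns clockwise along arcs, is constant along segments, and jumps counterclockwise at corners. In total it makes one counterclockwise turn on the outer curve and one clockwise turn around each hole. Hence
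$$\sum_{\text{corners}}S(q-p)-\frac A4=(1-b)|K|. \tag{3}$$
The spokes sweep area $A/4$ along arcs and $(L-A)/2$ along segments. So $|N|=|B|+L/2-A/4$.

**Lemma 4.** *The region $B+K$ has a milling tour of length at most $L+2|B|$.*

**Proof.** Take horizontal lines spaced by the height of $K$. Averaged over all vertical shifts, their chords in $B$ have total $\ell$-length $|B|$. Choose a generic shift for which the total is at most $|B|$. Take the contour once and every chord twice.

Every hole of $B$ contains an open translate of $K$, and is therefore met by a line. The chords along this line link it to the outer curve. The resulting graph is connected with even degrees, so it has an Euler tour. A translate of $K$ that meets $B$ either meets the contour, or lies in $B$ and meets a chord. So the tour covers $B+K$. □

**Proof of Theorem 2.** Let $X$ be finite, so that $A=L$. For $u\in\partial K$, let $x(u)$ be a point of $B$ that is extreme in the direction of the outer normal of $K$ at $u$. Since the arcs are concave, $x(u)$ is a corner.

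For $0<t<1$, the point $x(u)+tu$ has $x(u)$ as its unique nearest point in $B$. These points form finitely many disjoint sectors of total area $|K|$. They avoid the spokes of non-corners, because $x$ is a nearest point in $B$ for every point of a spoke $xp$. Therefore
$$|B+K|\ge|B|+\frac L4+|K|. \tag{4}$$
This gives $L+2|B|\le4(|B+K|-|K|)$.

Now let $X=\partial Q$, where $Q$ has at most $h$ holes. The boundary of $N$ within $\operatorname{int}Q$ consists of the disjoint open paths $pxq$ at the corners, which we call *gates*. Each gate borders one component of $\operatorname{int}Q\setminus N$. Attaching a component with $g$ gates to $N$ raises the first Betti number by at least $g-1$. The first Betti number of $N$ is $b$, and that of $\operatorname{int}Q$ is at most $h$. Since $g\le2(g-1)$ for $g\ge2$, at most $2(h-b)$ gates share their component with another gate.

If a gate is the only one on its component, that component contains the whole open corner sector. Indeed, the sector lies in $\operatorname{int}Q$ and could leave the component only through a gate. Discarding the other sectors and using (3), we obtain
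$$|Q|\ge|N|+\sum_{\text{corners}}S(q-p)-(h-b)|K|=|B|+\frac L2+(1-h)|K|. \tag{5}$$
This gives $L+2|B|\le2|Q|+2(h-1)|K|$. Both claims now follow from Lemmas 2 and 4. □

**Corollary 1.** *For the unit square, a millable rectilinear polygon $R$ with $h$ holes has an axis-parallel milling tour of length at most $\min\{4|R|-4,\ 2|R|+2h-2\}$.*

**Proof.** Let $C$ be a whole component of $\{x:x+K\subseteq R\}$ with $C+K=R$. It is a finite union of possibly degenerate axis-parallel rectangles, and each of its holes contains an open unit square. Apply the construction of Lemma 4 directly to $C$, taking as contour the boundary walks of the components of its complement.

The sets $B_k$ of Lemma 2 converge to $C$, since any limit is connected, contains $C$, and consists of feasible positions. Consider a short perpendicular from an interior point of a contour edge into the complement of $C$. It meets $\partial B_k$ for all large $k$. Hence the contour of $C$ has length at most $\liminf\ell(\partial B_k)$. Also $|C|\le|B_k|$, so both estimates of $L+2|B|$ carry over. □

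**Remark.** The proof of [1, Theorem 4] charges the contour to the optimal milling tour. We avoid this step because it fails in general. For the unit square, perforate a large square with square holes of side $\eta$, placed on a square lattice of spacing $1+2\eta$. The contour has length more than 4 per hole. Yet one horizontal pass per row, with short vertical excursions, mills the region with length $1+O(\eta)$ per hole, up to boundary effects.

## 5. Polygons with long diagonals

In this section, $K$ is strictly convex and lengths are measured in $\|\cdot\|$.

Let $F$ be a bounded face of a plane straight-line graph, where isolated vertices are allowed. Its perimeter $M$ counts an edge twice if $F$ lies on both sides. A *diagonal* is a segment between two vertices whose relative interior lies in $F$. Let $m$ be the least total length of a set of diagonals connecting all boundary components of $F$.

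**Theorem 3.** *If every edge of $F$ has length at most $s$ and every diagonal has length at least $s$, then*
$$|F|\ge\alpha s\,(M+2m-2s).$$

We use the monotonicity lemma for strictly convex normed planes (see [13]): as $z$ moves along $\partial K$ from $y$ to $-y$, the distance $\|z-y\|$ strictly increases.

**Lemma 5.** *For unit vectors $y,z$, we have $|\det(y,z)|\ge2\alpha\min\{1,\|y-z\|,\|y+z\|\}$.*

**Proof.** We may assume $0<\lambda=\|y-z\|\le\|y+z\|$.

If $\lambda<1$, put $e=(z-y)/\lambda$. A chord of $K$ with vector $e$ forms a triangle with unit sides together with the origin. The parallel chord $yz$ is shorter, and so lies farther from the origin. Hence $|\det(y,z)|=\lambda|\det(y,e)|\ge2\alpha\lambda$.

If $\lambda\ge1$, let $e$ be the unit vector with $\|e-y\|=1$ on the same side of $\mathbb Ry$ as $z$. By monotonicity, $z$ lies on the arc from $e$ to $e-y$. The chord of this arc is parallel to $y$, so $|\det(y,z)|\ge|\det(y,e)|\ge2\alpha$. □

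**Lemma 6.** *Let $F$ have edges of length at most 1. If $F$ is a triangle, or a simple quadrilateral whose diagonals are all longer than 1, then $|F|\ge\alpha(M-2)$.*

**Proof.** Let a triangle have sides $a,b\le c$. Write $b=\|ay-cz\|$ with unit vectors $y,z$. The triangle inequality gives
$$\|y-z\|\ge\frac{a+b-c}{a},\qquad\|y+z\|\ge\frac{a+c-b}{a}\ge1.$$
By Lemma 5, $|F|\ge\alpha c(a+b-c)=\alpha c(M-2c)$. The function $s\mapsto s(M-2s)$ decreases for $s\ge M/4$, and $M/3\le c\le1$. The claim follows.

Now let $F$ be a quadrilateral. A vertex with angle at least $\pi$ would lie in the triangle of the other three, so its diagonal would have length at most 1. Hence $F$ is strictly convex. Write its edge vectors in order as $a_iu_i$, with $\|u_i\|=1$. From $\|a_iu_i+a_{i+1}u_{i+1}\|>1$ and convexity of the norm, we get
$$a_i+a_{i+1}>1,\qquad\|u_i+u_{i+1}\|>1.$$

Call the vertex between these two edges *blunt* if $\|u_i-u_{i+1}\|<1$. If it is not blunt, Lemma 5 shows that the triangle spanned by the two edges has area at least $\alpha a_ia_{i+1}\ge\alpha(a_i+a_{i+1}-1)$. So we are done if two opposite vertices are both not blunt.

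Otherwise two adjacent vertices are blunt, say $\|u_1-u_2\|<1$ and $\|u_3-u_2\|<1$. Let $f$ be a linear functional with $f(u_2)=1=\max_Kf$. Then $f(u_1)$ and $f(u_3)$ are positive. Let $e$ be the unit vector at distance 1 from $u_2$ on the side of $u_3$. By monotonicity, $u_3$ lies between $u_2$ and $e$, and $u_1$ lies between $u_2$ and $u_2-e$. Hence $f(u_1)+f(u_3)\ge f(u_2-e)+f(e)=1$. It follows that
$$a_4\ge f(a_1u_1+a_2u_2+a_3u_3)>a_2+(1-a_2)\bigl(f(u_1)+f(u_3)\bigr)\ge1,$$
a contradiction. □

In the next lemma we let polygons overlap themselves, so that they can be deformed freely. An *$n$-gon* is a topological disk glued from $n-2$ nondegenerate planar triangles, in the pattern of a triangulated convex $n$-gon. Adjacent triangles lie on opposite sides of their common side. Area is counted with multiplicity, and diagonals are straight segments within the disk.

As for simple polygons, a diagonal cuts a polygon into two polygons, and a vertex with angle $\pi$ may be dropped. Euclidean shortest paths are unique and bend only at vertices. A bounded face with connected boundary is a polygon in this sense.

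**Lemma 7.** *If all edges of a polygon have length at most $s$ and all diagonals have length at least $s$, then $|F|\ge\alpha s(M-2s)$.*

**Proof.** Suppose not, and let $n$ be the least number of vertices of a counterexample. By Lemma 6, $n\ge4$. Call a polygon *admissible* if it satisfies the hypothesis with $s=1$, and put
$$V(F)=\frac{\alpha(M-2)-|F|}{M^2}.$$
By scaling, the supremum $V^*$ of $V$ over admissible $n$-gons is positive. Let $\mathcal F$ be the family of admissible $n$-gons with $V\ge V^*/2$.

*Step 1: Diagonals in $\mathcal F$ are uniformly longer than 1.* Let $d$ be the length of a shortest diagonal of $F\in\mathcal F$. Cut along it and apply the minimality of $n$ to both pieces, with $s=d$. This gives $|F|\ge\alpha d(M-2d)$. Since $M\ge2d\ge2$,
$$2V^*\le M^2V(F)\le\alpha(d-1)(2+2d-M)\le2\alpha(d-1).$$
So $d\ge1+V^*/\alpha$.

*Step 2: $\mathcal F$ is compact.* Give each $F\in\mathcal F$ a Euclidean Delaunay triangulation, in which the two angles opposite each diagonal sum to at most $\pi$. The usual sequence of flips produces one.

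We claim that the circumradii of the triangles are uniformly bounded. Their sides are bounded, so a triangle of sufficiently large circumradius has an angle close to $\pi$. The opposite side is then strictly the longest, both in the Euclidean norm and in $\|\cdot\|$. This side is a diagonal, because every triangle has a diagonal among its sides and diagonals are longer than edges. By the Delaunay condition and the law of sines, the triangle across this side has at least the same circumradius. Its angle opposite the common side is acute, so it has a still longer side. This cannot continue forever, which proves the claim.

Given a sequence $F_k\in\mathcal F$, pass to a subsequence with a fixed triangulation pattern and convergent side vectors. By the claim, a triangle that degenerates has a side tending to zero, which must be an edge. Its other two sides have the same limit length, so by Step 1 both are diagonals. Delete the degenerate triangles from the limit, gluing the two long sides of each. We obtain a polygon $F$ with at most $n$ vertices, whose area and perimeter are the limits of those of $F_k$.

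Let $\sigma$ be a diagonal of $F$. The shortest paths in $F_k$ between vertices tending to the ends of $\sigma$ converge to $\sigma$. They bend only at vertices, so one link of each converges to all of $\sigma$. This link is eventually a diagonal, since $\sigma$ is not on the boundary. Thus $F$ is admissible and $V(F)\ge V^*/2$. By minimality, $F$ has $n$ vertices, so $F\in\mathcal F$.

Among the polygons with $V=V^*$, we can therefore choose one, $F$, that maximizes the sum of the squared edge lengths.

*Step 3: All polygons near $F$ have diagonals longer than 1.* Otherwise, diagonals of length at most 1 converge to a straight path between two nonadjacent vertices of $F$. By Step 1, this path contains no diagonal. It therefore contains two consecutive edges, of total length at most 1, that meet at angle $\pi$. Dropping their common vertex gives a counterexample with fewer vertices, which is impossible.

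*Step 4: $M\le4$.* For $s$ slightly larger than 1, the scaled polygon $F/s$ is admissible, and
$$V(F/s)=\frac{\alpha s(M-2s)-|F|}{M^2}.$$
If $M>4$, this exceeds $V^*$.

*Step 5: At most one edge is shorter than 1.* Suppose that two edges are. Translate all vertices on one of the two chains between them by $t\tau$. Only these two edges change. By the shoelace formula, the area is an affine function of the translation, so we can choose $\tau\ne0$ to keep it constant. By Step 3, the polygon remains admissible for small $|t|$.

At fixed area,
$$\frac{\partial V}{\partial M}=\frac{\alpha(4-M)+2|F|}{M^3}>0.$$
So the perimeter has a local maximum at $t=0$. It is convex in $t$, and hence locally constant. Thus $V=V^*$ for all small $|t|$. But the sum of the squared edge lengths is strictly convex in $t$, contradicting the choice of $F$.

Steps 4 and 5 force $n=4$. By Step 1 and Lemma 6, $V(F)\le0$, a contradiction. □

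**Proof of Theorem 3.** We use induction on the number of diagonals. If the boundary of $F$ is connected, Lemma 7 applies.

Otherwise, let $d\ge s$ be the length of a shortest diagonal, and put $W=M+2m$. Since $M\ge2d$ and $m\ge d$, we have $W\ge4d$, and so $s(W-2s)\le d(W-2d)$. It therefore suffices to treat $s=d$. Insert the diagonal as a new edge. The resulting faces satisfy the hypothesis with $s=d$.

If the diagonal joins two boundary components, we get one face with $M'=M+2d$ and $m'\ge m-d$. Hence $W'\ge W$.

If it joins a component to itself, we get two faces with $M_1+M_2=M+2d$ and $m_1+m_2\ge m$. Hence $(W_1-2d)+(W_2-2d)\ge W-2d$.

In both cases the claim follows by induction. □

## 6. Milling and packing density

**Theorem 4.** *Every millable region satisfies $\mathrm{Mill}(R)\le4\delta|R|$.*

We need two facts about the sector area $S$ of a smooth, strictly convex cutter.

**Lemma 8.** *The function $S$ is convex on $2K$. In particular, $S(v)\le|K|\,\|v\|/4$.*

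**Proof.** Put $G(z)=|\operatorname{conv}(K\cup\{z\})|-|K|$. For $0<\|v\|<2$, write $v=q-p$ with $p,q\in\partial K$ and $\det(p,q)>0$. The signed area of the quadrilateral $0,p,z,q$ is $\frac12\det(z,v)$.

This area is at most $S(v)+G(z)$. That is clear if $z$ is on the same side of the line $pq$ as the origin. Otherwise, the part of the triangle $pzq$ inside $K$ lies in the sector, and the part outside $K$ has area at most $G(z)$. Equality holds when $z$ is the intersection of the tangents at $p$ and $q$. Hence
$$S(v)=\max_z\bigl(\tfrac12\det(z,v)-G(z)\bigr),$$
and this also holds for $v=0$. So $S$ is convex on the interior of $2K$, and on $2K$ by continuity. The last claim follows by interpolating along a ray from the origin. □

**Lemma 9.** *Let $\|u-w\|<2$, let $u,w\notin x+\operatorname{int}K$, and let $r\in x+K$. If the segment $xr$ properly crosses $uw$, then $\|r-u\|<2$, $\|w-r\|<2$, and*
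$$S(r-u)+S(w-r)\le S(w-u).$$

**Proof.** Choose coordinates so that $uw$ is horizontal, with $r$ above it and $x$ below. The chord of $x+K$ on this line is contained in $uw$. Let $x'+K$ be the translate whose chord is exactly $uw$ and whose center is below the line. Then $x'$ is at least as close to the line as $x$ is.

The right boundary of $K$ is a concave function of height, and the left boundary is a convex one. So, as we move upward from the line, each side of $x+K$ moves inward at least as fast as the corresponding side of $x'+K$. Thus $r$ lies in the cap of $x'+K$ above $uw$. This cap has diameter less than 2.

By Lemma 8, the function $r\mapsto S(r-u)+S(w-r)$ is convex on the cap. On the bounding arc it equals $S(w-u)$, since sector areas add. The cap is the convex hull of this arc, and the inequality follows. □

**Proof of Theorem 4.** By Lemma 2 and the continuity of $\delta$, it suffices to consider $R=B+K$ in a generic instance with $X$ finite.

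*Adding obstacles.* We use the saturation argument familiar from packing theory. While $B$ contains a point $y$ at distance greater than 2 from $X$, add $y$ to $X$. This removes $y+\operatorname{int}K$ from the interior of $B$. The instance remains generic, $B$ remains connected, and $B+K$ does not change. After finitely many steps, no translate of $K$ lies in the interior of $B$. Now the contour alone covers $R$, and we only need to connect its $b+1$ curves.

*Passing to a polygon.* Let $F_0\subseteq R$ be the union of $N$ and the open corner triangles. By Lemma 3 and its proof, $F_0$ is a face of the plane graph on $X$ whose edges are the bases of the corner triangles. (For a circle, this is the alpha-shape construction of [3].) Its edges, counted with multiplicity, correspond to the corners and are shorter than 2.

The spokes and triangles attached to a contour curve form an annular *collar* between that curve and one boundary component of $F_0$. So $F_0$ has $b$ holes. Each occurrence of a vertex on its boundary is joined to $B$ by spokes.

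*Removing short diagonals.* A diagonal $uw$ of $F_0$ shorter than 2 misses $B$. It therefore lies in one collar and cuts off a polygon $P$ that has no holes and is disjoint from $B$. We claim that
$$\sum_{e\text{ an edge of }P\text{ other than }uw}S(e)\le S(w-u). \tag{6}$$
Triangulate $P$, and let $r$ be the third vertex of the triangle on $uw$. A spoke from this occurrence of $r$ to $B$ must cross $uw$. By Lemma 9, $ur$ and $rw$ are shorter than 2, and $S(r-u)+S(w-r)\le S(w-u)$. Induction on the polygons cut off by $ur$ and $rw$ proves (6).

Cut along diagonals shorter than 2 for as long as possible, always keeping the face that contains $B$. We arrive at a face $F$ with $b$ holes and $B\subseteq F\subseteq R$. Its edges are shorter than 2, and its diagonals have length at least 2. Let $M$ and $m$ refer to $F$. By (3) with $A=L$, (6) and Lemma 8,
$$L\le4\sum_{e\text{ an edge of }F}S(e)+4(b-1)|K|\le|K|\,(M+4b-4). \tag{7}$$

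*Connecting the contour.* Choose $b$ diagonals of total length $m$ that connect the boundary components of $F$. A diagonal can pass from one collar to another only through $B$. So the chords in which these diagonals meet $B$ connect all contour curves.

The points of a diagonal at distance less than 1 from either end are not in $B$. By (1), the chords have total $\ell$-length at most $|K|(m-2b)$. Take the contour once and the chords twice. By (7), Theorem 3 with $s=2$, and (2), the resulting Euler tour has length at most
$$|K|\,(M+2m-4)\le\frac{|K|}{2\alpha}\,|F|=4\delta|F|\le4\delta|R|.\qquad\square$$

We can now answer the question of the introduction.

**Theorem 5.** *For every centrally symmetric convex cutter and every millable region,*
$$\mathrm{Mill}(R)\le4\delta\,\mathrm{Mow}(R).$$
*If $R$ has $h<\infty$ holes, then also $\mathrm{Mill}(R)\le2\,\mathrm{Mow}(R)+2h|K|$. The factor $4\delta$ is best possible for strictly convex cutters and for squares. The factor 2 for $h=0$ is best possible for every cutter.*

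**Proof.** Let $T$ be a lawn mower tour of $R$. The second bound follows from Theorem 2 and Lemma 1. If $T$ lies in no translate of $K$, the first follows from Theorem 4 and Lemma 1.

Otherwise, we may assume that $H=\operatorname{conv}T\subseteq K$. Then
$$|H|=\tfrac12\oint_{\partial H}\det(x,dx)\le\tfrac14\,\ell(\partial H),$$
and $\ell(\partial H)\le\ell(T)$. The mixed area formula gives
$$|R|\le|H+K|=|H|+\tfrac12\,\ell(\partial H)+|K|\le\tfrac34\,\ell(T)+|K|.$$
By Theorem 2 and $\delta\ge3/4$, we get $\mathrm{Mill}(R)\le3\ell(T)\le4\delta\,\ell(T)$. Sharpness is Theorem 1. □

**Corollary 2.** *The suprema of the ratio of optimal Euclidean milling length to optimal Euclidean mowing length are those in the table of Section 1.2.*

**Proof.** For the circle, $\ell$ is proportional to Euclidean length, and $4\delta=2\pi/\sqrt3$.

For rectilinear motion of the square, the upper bounds follow from Corollary 1 and Lemma 1. They are matched by examples (a) and (c), which are rectilinear polygons with axis-parallel zig-zag tours.

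For unrestricted motion of the square, Euclidean length lies between $\ell/\sqrt2$ and $\ell$. So the upper bounds grow by at most a factor $\sqrt2$. In examples (a) and (c), the forced milling moves are axis-parallel, while a diagonal zig-zag mows the region with Euclidean length $n^2/\sqrt2+O(n)$. □

## 7. Conclusion

We have determined the worst-case cost of keeping a circular or square cutter inside the region it covers. In particular, every pocket of area $a$ that a unit circle can mill has a milling tour of Euclidean length at most $\pi a/\sqrt3$, and at most $a-\pi$ if it has no holes. Several questions remain.

1. We have not shown that $4\delta$ is sharp for other cutters with flat sides. Example (b) needs strict convexity, and example (c) uses the corner contacts of the square tiling. What is the answer for a regular hexagon?
2. Our proofs use central symmetry throughout. What replaces $4\delta$ for a triangular cutter?
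3. The lower bounds (a) and (c) rely on the cutter having to return from dead ends. One may instead allow it to be lifted and moved at a fixed cost. How does the worst-case ratio depend on that cost?
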